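\documentclass[a4paper,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Ndof}{N_{\mathrm{dof}}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\let\epsilon\varepsilon
\let\phi\varphi

\title[A short proof of QTT rank bounds]{A short proof of the QTT rank bounds
for singularly perturbed problems in one dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the Dirichlet problem for $-\delta^2u''+cu=f$ on $(0,1)$, with $f$
and $c>0$ analytic on $[0,1]$. Marcati, Rakhuba, and Ulander showed that its
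solution has quantized tensor train (QTT) approximations with $\Ndof$ parameters
and energy norm error $\cO(\exp(-b\Ndof^{1/3}))$, uniformly in $0<\delta<1$. We
give a short and elementary proof. Each block of the finite element solution
solves a local tridiagonal system, and this system depends holomorphically on
the position of the block. A Taylor expansion in the position bounds the ranks,
with no use of $hp$ approximation or of boundary layer expansions. The same
local system gives the theorem in its original form, which concerns the $L^2$
projection of a given $hp$ approximation.
\end{abstract}

\maketitle
{\small\tableofcontents}

\section{Introduction}

A reaction diffusion equation with a small diffusion coefficient $\delta^2$
typically has boundary layers of width about $\delta$. A uniform grid that
resolves them may have far too many nodes for the nodal values to be stored. The
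quantized tensor train (QTT) format \cite{Ose10,Kho11} offers a way out, since it
describes a vector of length $2^L$ and of ranks at most $r$ by $\cO(Lr^2)$
numbers. The question is then whether the ranks stay small as $\delta\to0$.

Marcati, Rakhuba, and Ulander \cite[Theorem 1]{MRU} answered this question in one
dimension, for analytic data and a positive reaction coefficient. They start from
Melenk's $hp$ approximation of degree $L$ \cite{Mel02} and project it in $L^2$
onto piecewise linear functions on a grid of size $h=1/(2^L+1)$. They prove that
the projection has ranks $\cO(L)$ and energy norm error
$\cO(e^{-bL}+\min(\sqrt h,h/\sqrt\delta))$, uniformly in $\delta$. The purpose of
this paper is to prove this result in a simpler way.

\subsection{Contributions of this paper}

The QTT-ranks of a vector are the dimensions of the spaces spanned by its dyadic
blocks. Piecewise linear finite element equations are tridiagonal, so a block of
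their solution satisfies
\[
  A(s)\,(\text{block})=F(s)+\beta_1e_1+\beta_2e_n .
\]
Here $s$ is the position of the block, $n$ is its length, and the two numbers
$\beta_1,\beta_2$ account for everything outside it. Both of our rank bounds are
read off from this identity.

First, for the Galerkin solution, $A(s)$ and $F(s)$ are holomorphic in $s$ and
$A(s)$ is coercive, on a complex neighborhood that does not depend on $\delta$.
Taylor expansion in $s$ then gives an approximation with ranks $\cO(L)$ and error
$\cO(\min(\sqrt h,h/\sqrt\delta))$. This is Theorem~\ref{thm:main}(i). It
contains the approximability result of \cite{MRU}, with the term $e^{-bL}$
removed. Only the data are expanded, so the analytic regularity theory behind the
$hp$ approximation is not needed.

Second, for an $L^2$ projection, $A(s)$ does not depend on $s$ at all. Counting
dimensions shows that the projection considered in \cite{MRU} has ranks at most
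$L+7$. This leads to Theorem~\ref{thm:main}(ii), which is \cite[Theorem 1]{MRU}
as stated there. The count replaces the analysis of convolutions of piecewise
polynomials in \cite{MRU}, as well as the imported rank bounds for piecewise
polynomials, for the inverse mass matrix, and for matrix-vector products.

The discretization error is bounded by one energy estimate, without interpolation
spaces. Apart from Cauchy's estimates and textbook facts on linear finite
elements, everything we use is proved below.

\subsection{Earlier work on tensor compressed solutions}

QTT rank bounds for solutions of differential equations are usually derived from
the regularity of the solution. One approximates the solution by piecewise
polynomials and uses that these have low ranks, an idea developed by Grasedyck
\cite{Gra10}; see \cite{KS18,MRU} for elliptic problems and \cite{Lin23} for an
interpolative version. Bachmayr and Kazeev \cite[Section 6.2]{BK20} point out
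that rank bounds for Galerkin solutions, as opposed to interpolants, are a
separate issue. Bounds derived from the operator are available for inverses of
band circulant matrices \cite{VR22}, and for nearest neighbor systems with
controlled condition number \cite{GMSU26}.

Our ingredients are known individually. Lemma~\ref{lem:blocks} is a form of
Oseledets' TT-SVD theorem \cite[Theorems 2.1 and 2.2]{Ose11}. The estimate in
Lemma~\ref{lem:fem} is that of \cite[Proposition 5]{MRU}, which builds on
\cite{SW83}; we prove it with the classical device of a boundary corrector, cf.\
\cite{Lio73}. Restricting a finite element system to a subinterval is the usual
first step of substructuring. That holomorphic dependence on a parameter yields
low rank approximations is familiar from parametric problems \cite{CDS11,KT11}.
The step that we have not found in the literature is to treat the position of a
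dyadic block as such a parameter.

\subsection{Structure of the paper}

Section~\ref{sec:problem} fixes the problem and its discretization. In
Section~\ref{sec:qtt} we relate ranks to blocks, estimate the finite element
error, and bound the ranks; these steps are combined in Theorem~\ref{thm:main}.
Section~\ref{sec:conclusion} comments on the scope of the argument.

\section{Statement of the problem and notation}\label{sec:problem}

\subsection{Statement of the problem}

Let $I=(0,1)$, $\alpha_0,\alpha_1\in\R$, and $0<\delta<1$. We denote by $u$ the
solution of
\begin{equation}\label{eq:bvp}
  -\delta^2u''+cu=f\ \text{ in }I,\qquad u(0)=\alpha_0,\quad u(1)=\alpha_1,
\end{equation}
where
\begin{equation}\label{eq:hyp}
  f\text{ and }c\text{ are real analytic on }[0,1],\qquad c\ge c_{\min}>0 .
\end{equation}
By \eqref{eq:hyp}, we can fix $\eta>0$ such that $f$ and $c$ extend to bounded
holomorphic functions on
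$U=\{z\in\mathbb{C}:\operatorname{dist}(z,[0,1])<2\eta\}$, with
$\operatorname{Re}c\ge c_{\min}/2$ on $U$. Writing $\|\cdot\|$ for the norm of
$L^2(I)$, we set
\[
  a(v,w)=\int_I(\delta^2v'w'+cvw),\qquad
  \|v\|_\delta^2=\delta^2\|v'\|^2+\|v\|^2 .
\]
The norms $a(v,v)^{1/2}$ and $\|v\|_\delta$ are equivalent uniformly in $\delta$,
and $a(u,v)=\int_Ifv$ for all $v\in H^1_0(I)$.

\subsection{Notation}

The letter $C$ stands for positive constants that depend only on
$c,f,\alpha_0,\alpha_1$. We write $|\cdot|$ for the Euclidean norm of a vector
and for the induced norm of a matrix.

For $L\in\N=\{1,2,\dots\}$, let $h=1/(2^L+1)$ and $x_i=ih$, and let $\phi_i$ be
the hat function at $x_i$, for $0\le i\le 2^L+1$. The continuous piecewise linear
functions on this grid with boundary values $\alpha_0,\alpha_1$ form the affine
space $V^L$. Those with zero boundary values form $V^L_0$. We abbreviate
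\begin{equation}\label{eq:E}
  E=\min\Big(\sqrt h,\frac{h}{\sqrt\delta}\Big),\qquad\text{so that}\quad
  h\le E\le 2^{-L/2}.
\end{equation}

We use two standard estimates, both obtained element by element. Every real or
complex continuous piecewise linear function $v$ on the grid satisfies
\begin{equation}\label{eq:norms}
  \frac h6\sum_i|v(x_i)|^2\le\|v\|^2\le h\sum_i|v(x_i)|^2,\qquad
  \|v'\|\le\frac4h\|v\| .
\end{equation}
The nodal interpolant $I_hv$ of $v\in H^k(I)$ satisfies
\begin{equation}\label{eq:interp}
  \|v-I_hv\|+h\|(v-I_hv)'\|\le Ch^k\|v^{(k)}\|,\qquad k=1,2 .
\end{equation}

The \emph{Galerkin solution} $u_L\in V^L$ and the \emph{$L^2$ projection}
$\Pi q\in V^L$ of a function $q\in L^2(I)$ are defined by
\begin{equation}\label{eq:discrete}
  a(u_L,\phi_i)=\int_If\phi_i,\qquad
  \int_I(\Pi q)\,\phi_i=\int_Iq\,\phi_i,\qquad 1\le i\le 2^L .
\end{equation}
Thus $\Pi q$ is the point of $V^L$ nearest to $q$ in $L^2(I)$. It is denoted by
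$\Pi_L^{L^2}q$ in \cite{MRU}.

\section{Low rank QTT approximation}\label{sec:qtt}

\subsection{Quantized tensor trains and blocks}

\begin{definition}
A \emph{QTT decomposition} of $\bv\in\R^{2^L}$ is a family of matrices
$G_\ell(0),G_\ell(1)\in\R^{r_\ell\times r_{\ell-1}}$, $1\le\ell\le L$, with
$r_0=r_L=1$, such that
\begin{equation}\label{eq:qtt}
  \bv_{1+i_1+2i_2+\dots+2^{L-1}i_L}=G_L(i_L)\cdots G_1(i_1)
  \qquad\text{for all }i_1,\dots,i_L\in\{0,1\}.
\end{equation}
The numbers $r_\ell$ are its \emph{ranks}, and
$\Ndof=2\sum_\ell r_{\ell-1}r_\ell$ is its number of parameters. For
$0\le\ell\le L$, the \emph{$\ell$-blocks} of $\bv$ are the $2^{L-\ell}$
consecutive pieces of length $2^\ell$ into which $\bv$ divides. For a function
$v\in V^L$, these notions refer to the vector $(v(x_i))_{i=1}^{2^L}$.
\end{definition}

\begin{lemma}\label{lem:blocks}
Let $\bv\in\R^{2^L}$, $r\ge1$, and $\epsilon\ge0$. Assume that, for each
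$1\le\ell<L$, all $\ell$-blocks of $\bv$ lie within distance $\epsilon$ of a
subspace $W_\ell\subset\R^{2^\ell}$ of dimension at most $r$. Then some
$\bw\in\R^{2^L}$ with $|\bv-\bw|\le3\cdot2^{L/2}\epsilon$ has a QTT decomposition
with ranks at most $r$.
\end{lemma}

\begin{proof}
Let $P_\ell$ project each $\ell$-block orthogonally onto $W_\ell$, and let
$\bw=P_1P_2\cdots P_{L-1}\bv$. Then
\[
  |\bv-\bw|=\Big|\sum_{\ell=1}^{L-1}P_1\cdots P_{\ell-1}(\bv-P_\ell\bv)\Big|
  \le\sum_{\ell=1}^{L-1}2^{(L-\ell)/2}\epsilon\le3\cdot2^{L/2}\epsilon .
\]
The $\ell$-blocks of $P_\ell\cdots P_{L-1}\bv$ belong to $W_\ell$, and
$P_1\cdots P_{\ell-1}$ acts on all of them by the same linear map. Hence the
$\ell$-blocks of $\bw$ span a space of dimension at most $r$.

We may assume $\bw\neq0$. Let the rows of $B_\ell$ be a basis of that space, with
$B_0=(1)$ and $B_L=\bw^T$. Both halves of an $\ell$-block are $(\ell-1)$-blocks,
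so $B_\ell=\big(G_\ell(0)B_{\ell-1}\ \ G_\ell(1)B_{\ell-1}\big)$ for suitable
matrices $G_\ell(0)$, $G_\ell(1)$. Iterating this relation gives \eqref{eq:qtt}
for $\bw$.
\end{proof}

\subsection{Piecewise linear approximation}

\begin{lemma}\label{lem:fem}
For all $0<\delta<1$ and $L\in\N$, we have $\|u-u_L\|_\delta\le CE$ and
$\|u_L\|\le C$.
\end{lemma}

\begin{proof}
Let $g=f/c$. For $\delta\le t\le1$, define
\[
  \chi_t(x)=(\alpha_0-g(0))\Big(1-\frac xt\Big)_+
           +(\alpha_1-g(1))\Big(1-\frac{1-x}t\Big)_+ .
\]
Then $g+\chi_t$ has the same boundary values as $u$, and
$\|\chi_t\|_\delta^2\le C(t+\delta^2/t)\le Ct$. Since $cg=f$, the function
$v=u-g-\chi_\delta\in H^1_0(I)$ satisfies
\[
  a(v,v)=-\delta^2\int_Ig'v'-a(\chi_\delta,v)\le C\sqrt\delta\,\|v\|_\delta .
\]
Therefore $\|v\|_\delta\le C\sqrt\delta$, and
\begin{equation}\label{eq:reduced}
  \|u-g\|_\delta\le C\sqrt\delta .
\end{equation}

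By C\'ea's lemma, it is enough to find one element of $V^L$ within distance $CE$
of $u$. If $h\le\delta$, we take $I_hu$. The equation $\delta^2u''=c(u-g)$ and
\eqref{eq:reduced} give $\|u''\|\le C\delta^{-3/2}$, so that, by
\eqref{eq:interp},
\[
  \|u-I_hu\|_\delta\le C(h^2+\delta h)\delta^{-3/2}\le Ch/\sqrt\delta=CE .
\]
If $h>\delta$, we take $I_hg+\chi_h\in V^L$, for which
\[
  \|u-I_hg-\chi_h\|_\delta\le\|u-g\|_\delta+\|g-I_hg\|_\delta+\|\chi_h\|_\delta
  \le C(\sqrt\delta+h+\sqrt h)\le CE .
\]
Finally, $\|u_L\|\le\|g\|+\|u-g\|+\|u-u_L\|\le C$.
\end{proof}

\subsection{Rank bounds}

Fix $1\le\ell<L$, and put $n=2^\ell$, $J=(0,x_{n+1})$, and
$\Sigma=[0,1-x_{n+1}]$. The $\ell$-blocks of $u_L$ are the vectors
\[
  \by_s=\big(u_L(s+x_j)\big)_{j=1}^n,\qquad s=knh\in\Sigma,\quad
  0\le k<2^{L-\ell}.
\]
For $1\le i,j\le n$, define
\[
  A(s)_{ij}=\int_J\big(\delta^2\phi_i'(t)\phi_j'(t)
              +c(s+t)\phi_i(t)\phi_j(t)\big)\,dt,\qquad
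  F(s)_i=\int_Jf(s+t)\phi_i(t)\,dt .
\]
Consider the $n$ Galerkin equations \eqref{eq:discrete} with test functions
$\phi_{kn+i}=\phi_i(\cdot-s)$, $1\le i\le n$. Only the first and the last of them
involve a nodal value outside the block. Moving those two terms to the right
hand side, we obtain
\begin{equation}\label{eq:local}
  A(s)\by_s=F(s)+\beta_1e_1+\beta_2e_n,
\end{equation}
where $e_1,e_n$ are the first and last unit vectors of $\R^n$ and
\[
  \beta_1=-u_L(s)\,a(\phi_{kn},\phi_{kn+1}),\qquad
  \beta_2=-u_L(s+x_{n+1})\,a(\phi_{kn+n+1},\phi_{kn+n}).
\]

\begin{proposition}\label{prop:galerkin}
For all $0<\delta<1$ and $L,p\in\N$, there is $w\in V^L$ that has a QTT
decomposition with ranks at most $Cp$ and satisfies
$\|u_L-w\|_\delta\le Ch^{-7/2}2^{-p}$.
\end{proposition}

\begin{proof}
Fix $\ell$ as above. If $z\in\mathbb{C}$ and
$\operatorname{dist}(z,\Sigma)<2\eta$, then $z+J\subset U$. For such $z$, the
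functions $A(z)$ and $F(z)$ are defined and holomorphic, and
$|F(z)|\le Ch\sqrt n\le C$. For $\xi\in\mathbb{C}^n$, \eqref{eq:norms} gives
\[
  \operatorname{Re}\big(\xi^*A(z)\xi\big)
  \ge\frac{c_{\min}}2\Big\|\sum_{j=1}^n\xi_j\phi_j\Big\|^2
  \ge\frac{c_{\min}h}{12}|\xi|^2 .
\]
Hence $A(z)$ is invertible, with $|A(z)^{-1}|\le C/h$. The three functions
\[
  Y_0=A^{-1}F,\qquad Y_1=A^{-1}e_1,\qquad Y_2=A^{-1}e_n
\]
are thus holomorphic and bounded by $C/h$ for
$\operatorname{dist}(z,\Sigma)<2\eta$, and they are real on $\Sigma$.

Let $W_\ell\subset\R^n$ be spanned by the first $p$ Taylor coefficients of
$Y_0,Y_1,Y_2$ at the points of $\Sigma\cap\eta\mathbb{Z}$. Then
$\dim W_\ell\le3p(1+1/\eta)$. By Cauchy's estimates, the coefficients of order
$m$ have norm at most $Ch^{-1}(2\eta)^{-m}$. Every $s\in\Sigma$ is within
distance $\eta$ of one of the expansion points, so
\[
  \operatorname{dist}(Y_j(s),W_\ell)\le Ch^{-1}\sum_{m\ge p}2^{-m}
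  \le Ch^{-1}2^{-p},\qquad j=0,1,2 .
\]

By \eqref{eq:local}, $\by_s=Y_0(s)+\beta_1Y_1(s)+\beta_2Y_2(s)$.
Lemma~\ref{lem:fem} and \eqref{eq:norms} give $|u_L(x_i)|\le Ch^{-1/2}$, and
$|a(\phi_i,\phi_j)|\le C/h$. Hence $|\beta_1|,|\beta_2|\le Ch^{-3/2}$, and every
$\ell$-block of $u_L$ is within distance $Ch^{-5/2}2^{-p}$ of $W_\ell$.

As $2^{L/2}\le h^{-1/2}$, Lemma~\ref{lem:blocks} provides $w\in V^L$ with ranks
at most $Cp$ whose nodal vector is within distance $Ch^{-3}2^{-p}$ of that of
$u_L$. By \eqref{eq:norms}, passing to the norm $\|\cdot\|_\delta$ costs a factor
$Ch^{-1/2}$.
\end{proof}

\begin{proposition}\label{prop:projection}
Let $q$ be a polynomial of degree at most $p$ on each interval of a partition of
$I$ with $m$ interior breakpoints. Then, for all $L\in\N$, $\Pi q$ has a QTT
decomposition with ranks at most $p+3+2m$.
\end{proposition}

\begin{proof}
The equations \eqref{eq:discrete} for $\Pi q$ are the Galerkin equations with
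$(\delta,c,f)$ replaced by $(0,1,q)$. The $\ell$-blocks of $\Pi q$ therefore
satisfy \eqref{eq:local}, where $A$ is now the $n\times n$ mass matrix. This
matrix is invertible and independent of $s$.

If $s+J$ contains no breakpoint, then $q(s+\cdot)$ is a polynomial of degree at
most $p$ on $J$. In that case the block belongs to the span of $A^{-1}e_1$,
$A^{-1}e_n$, and the $p+1$ vectors
$A^{-1}\big(\int_Jt^\nu\phi_i(t)\,dt\big)_{i=1}^n$, $0\le\nu\le p$. The intervals
$s+J$ have length $(n+1)h$ and are spaced by $nh$, so each breakpoint lies in at
most two of them. At most $2m$ blocks thus remain, and all $\ell$-blocks together
span a space of dimension at most $p+3+2m$. We conclude by
Lemma~\ref{lem:blocks} with $\epsilon=0$.
\end{proof}

\subsection{Error estimate for the low rank approximation}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:hyp}. Let $0<\delta<1$ and $L\in\N$, let $h=1/(2^L+1)$, and let
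$u$ solve \eqref{eq:bvp}.
\begin{enumerate}
\item[(i)] There is $w\in V^L$ that has a QTT decomposition with ranks at most
$CL$ and satisfies
\[
  \|u-w\|_\delta\le C\min\Big(\sqrt h,\frac h{\sqrt\delta}\Big).
\]
\item[(ii)] Let $C_0,b_0>0$. Let $q$ be continuous on $[0,1]$, with
$q(0)=\alpha_0$ and $q(1)=\alpha_1$, and a polynomial of degree at most $L$ on
each of three intervals that partition $I$. Suppose that
$\|u-q\|_\delta\le C_0e^{-b_0L}$. Then $w=\Pi q$ has a QTT decomposition with
ranks at most $L+7$ and satisfies
\[
  \|u-w\|_\delta\le C\Big(C_0e^{-b_0L}
  +\min\Big(\sqrt h,\frac h{\sqrt\delta}\Big)\Big).
\]
\end{enumerate}
In both cases the decomposition has $\Ndof\le CL^3$ parameters, and
\begin{equation}\label{eq:rate}
  \|u-w\|_\delta\le C_2\exp\big(-b_2\Ndof^{1/3}\big).
\end{equation}
The constants $C_2,b_2>0$ depend only on $c,f,\alpha_0,\alpha_1$ and, in case
\textup{(ii)}, on $C_0,b_0$.
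\end{theorem}

Theorem 1 of \cite{MRU} is the case $q=u_{\delta,L}$ of (ii). There
$u_{\delta,L}$ is an $hp$ approximation from \cite[Proposition 2.2.5]{Mel02}, with
breakpoints at distance $\min(1/4,\lambda L\delta)$ from the endpoints for a fixed
small $\lambda>0$. The hypotheses on $q$ in (ii) are the properties by which
$u_{\delta,L}$ is chosen, with $C_0,b_0$ independent of $\delta$ and $L$. Part (i)
reaches \eqref{eq:rate} without assuming that such a function exists.

\begin{proof}
(i) Take $p=5L$ in Proposition~\ref{prop:galerkin}. Since $2^{-L}\le2h$, we get
$\|u_L-w\|_\delta\le Ch^{3/2}\le CE$. The estimate follows from
Lemma~\ref{lem:fem}.

(ii) The rank bound is Proposition~\ref{prop:projection} with $p=L$ and $m=2$.
For the error, let $\Pi_0$ be the $L^2$-orthogonal projection onto $V^L_0$, and
let $v=q-u_L\in H^1_0(I)$. Then $\Pi q-u_L=\Pi_0v$ by \eqref{eq:discrete}. We
have $\|\Pi_0v\|\le\|v\|$. Moreover $\Pi_0v=I_hv+\Pi_0(v-I_hv)$, so
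\eqref{eq:norms} and \eqref{eq:interp} give
\[
  \|(\Pi_0v)'\|\le\|(I_hv)'\|+\frac4h\|v-I_hv\|\le C\|v'\| .
\]
Hence $\|\Pi q-u_L\|_\delta\le C\|q-u_L\|_\delta$, and
\[
  \|u-\Pi q\|_\delta\le C\big(\|u-q\|_\delta+\|u-u_L\|_\delta\big)
  \le C\big(C_0e^{-b_0L}+E\big)
\]
by Lemma~\ref{lem:fem}.

In both cases the ranks are at most $CL$, so $\Ndof\le CL^3$. By \eqref{eq:E},
the error is at most $C_2e^{-bL}$, with $b=\frac12\log2$ in (i) and
$b=\min(b_0,\frac12\log2)$ in (ii). Inserting $L\ge(\Ndof/C)^{1/3}$ proves
\eqref{eq:rate}.
\end{proof}

\section{Conclusions and future work}\label{sec:conclusion}

For problem \eqref{eq:bvp} with analytic data and positive reaction coefficient,
the $\delta$-uniform QTT rank bounds follow from the local identity
\eqref{eq:local}. The boundary layers affect a block only through the two
scalars $\beta_1,\beta_2$, which is why their shape never has to be analyzed.
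Proposition~\ref{prop:galerkin} also shows that the solution of the discrete
system is itself compressible. It does not address the convergence of any
particular tensor solver.

We have not improved the exponent $1/3$ in \eqref{eq:rate}; the experiment in
\cite{MRU} indicates $1/2$ for one example. In higher dimensions, a block is
coupled to its surroundings through a whole interface. An extension of the
argument would therefore require a low rank approximation of the interface data.

\end{document}
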